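# The Exact Computational Limits of Sparse Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lasso-penalized least squares recovers the discriminative features of a Gaussian classification problem under an irrepresentable condition. That condition, like the slow rate of convergence that remains without it, is usually blamed on the Lasso. We show that both are limits of efficient computation, and we determine these limits with exact constants. Let $\kappa$ be the irrepresentable constant, $\varphi$ the norm of the inverse covariance of the discriminative features, and $b$ their smallest coefficient. Lasso-LDA recovers the discriminative set above the sample size $2\varphi^2\log p/\{(1-\kappa)b\}^2$. Below it, no polynomial-time method finds even a set correlated with the truth in the worst case. We also obtain in closed form the smallest worst-case error of a polynomial-time classifier, and show that Lasso-LDA attains it without tuning. These lower bounds follow from a reduction and assume that a sparse negative spike is hard to detect. Assuming only NP $\ne$ RP, no polynomial sample size suffices for efficient selection at $\kappa=1$, although exhaustive search succeeds.

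**Keywords:** Computational lower bound, Discriminant analysis, Feature selection, Irrepresentable condition, Lasso, SCAD, Sharp threshold.

## 1 Introduction

Let $y\in\{-1,1\}$ be a class label with equal prior probabilities, and let the $p$ features satisfy $\mathrm x\mid y\sim N(\bar\mu+y\mu,\Sigma)$. Write $C=\Sigma+\mu\mu^T$ for their marginal covariance, and put

$$\beta=C^{-1}\mu,\qquad \rho^2=\mu^T\beta,\qquad \sigma^2=1-\rho^2 .$$

Since $\Sigma^{-1}\mu=\beta/\sigma^2$, the Bayes rule classifies by the sign of $(\mathrm x-\bar\mu)^T\beta$, and its error is $\Phi(-\rho/\sigma)$. The support $A$ of $\beta$ is the discriminative set. Its size is denoted by $s$.

Mai, Zou & Yuan (2012) proposed to estimate $\beta$ by penalized regression of the labels on the features. Their theory imposes no structure on $\Sigma$. Its main parameters are bounds of the form

$$\|C_{A^cA}C_{AA}^{-1}\|_\infty\le\kappa,\qquad \|C_{AA}^{-1}\|_\infty\le\varphi,\qquad \min_{j\in A}|\beta_j|\ge b, \tag{1}$$

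where $\|\cdot\|_\infty$ is the largest absolute row sum. With the Lasso penalty they require $\kappa<1$. With SCAD they allow any $\kappa$, but conclude only that the oracle estimator is one of the local solutions. This leaves a basic question open. Under general dependence, can any feasible method do better than the Lasso?

Later work has improved the upper bounds. Cai & Liu (2011) and Cai & Zhang (2019) studied linear programming rules, the latter obtaining minimax rates under bounded eigenvalues. Kolar & Liu (2015) reduced the sample size for Lasso-LDA from order $s^2\log p$ to order $s\log p$. In regression, Wainwright (2009b) located the threshold of the Lasso itself. Fan, Xue & Zou (2014) and Loh & Wainwright (2017) removed the irrepresentable condition by concave penalties, at the price of a restricted eigenvalue or restricted convexity condition.

Less is known about lower bounds. Zhang, Wainwright & Jordan (2014) and Gao & Aragam (2025) showed that efficient sparse estimators must depend on the restricted eigenvalue of a worst-case fixed design. Lin, Mirrokni & Woodruff (2026) gave a conditional barrier for sparse optimization in terms of the restricted condition number. Zhang, Wainwright & Jordan (2017) proved the slow rate for some local optimum of each separable penalty. For isotropic Gaussian designs, Gamarnik & Zadik (2022) and Bandeira et al. (2022) gave evidence of a computational threshold against restricted classes of algorithms. Closest to the present work are Kelner et al. (2024) and Buhai, Ding & Tiegel (2024). They deduced from the hardness of negative-spike detection that regression with a nearly singular $C_{AA}$ can need about $s^2$ observations. None of these results gives the limit of all efficient methods in terms of (1).

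In this paper we find that limit, including the constant, for both feature selection and classification. In both problems Lasso-LDA attains it. The hard models have bounded sparse eigenvalues, and exhaustive search solves them with a sample size that does not depend on $\kappa$ or $\varphi$. Our reductions and upper bounds are unconditional. The two sharp lower bounds rest on the hypothesis stated in Section 3.2. That hypothesis contains no constants, and the exact constants are produced by the reduction.

Section 2 constructs the hard models. Section 3 describes the estimators and the reduction. Section 4 states the theorems, and Section 5 evaluates the optimal error curve. All proofs are in the Appendix.

## 2 Discriminative sets that are hard to see

Mai et al. (2012) give an equicorrelated example in which every feature has unequal class means but only five features are discriminative. We modify that example in two ways. The common factor is made weak, and the noise terms of the discriminative features are made to cancel partly in their sum.

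Fix $\rho\in(0,1)$ and $\varphi>1$. Put $\omega^2=s/(s+1)$, and take $s$ so large that $\omega^2\varphi\ge1$. Let $y$, $\xi\sim N(0,1)$ and $\zeta\sim N(0,1)$ be independent. Let $g$ and $u$ be linear combinations of $y$ and $\xi$, with $\operatorname{Var}g\le1$ and $\operatorname{Var}u=1$. Take $\gamma\ge0$ and $\tau\in(0,1]$ such that $f=g+\gamma u+\tau\zeta$ satisfies

$$\operatorname{Var}f=1,\qquad \operatorname{Cov}(y,f)=\rho,\qquad \operatorname{Cov}(y,g)=\rho\operatorname{Cov}(f,g). \tag{2}$$

For a nonempty set $S$, write $v_S=1_S/\sqrt{|S|}$. For $|A|=s$, let $P_A$ be the law of $(\mathrm x,y)$ given by

$$\mathrm x=\omega z+\frac{g\,1_p+\gamma u\,1_A}{\sqrt{\varphi s}},\qquad z\sim N\{0,I-(1-\nu)v_Av_A^T\},\qquad \nu=\frac{\tau^2}{\omega^2\varphi}, \tag{3}$$

where $z$ is independent of $(y,\xi)$. Let $P_0$ be the law obtained from $\mathrm x=\omega z+g1_p/\sqrt{\varphi s}$ with $z\sim N(0,I)$.

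**Proposition 1.** *$P_A$ is an LDA model with $\beta=\rho\sqrt{\varphi/s}\,1_A$, $\mu^T\beta=\rho^2$ and $\max_jC_{jj}\le1$. It satisfies*

$$\|C_{AA}^{-1}\|_\infty=\varphi,\qquad \|C_{A^cA}C_{AA}^{-1}\|_\infty=|\operatorname{Cov}(f,g)| .$$

*Every principal submatrix of $C$ of order at most $ts$ has its eigenvalues in $[(2+2\varphi+4t)^{-1},\,2+t]$.*

We need two examples. In each, (2) follows by direct substitution.

*Example 1 (for selection).* For $\eta\in(0,1]$, take

$$g=(1-\eta)\rho y+\sigma\sqrt{1-\eta}\,\xi,\qquad u=y,\qquad \gamma=\eta\rho,\qquad \tau^2=\eta\sigma^2 .$$

The irrepresentable constant is $1-\eta$.

*Example 2 (for classification).* For $L\in(\sigma^2,1)$, let $g_0=\sqrt{1-L}\,y+\sqrt L\,\xi$, and take

$$g=\frac{\sqrt{1-L}}{\rho}\,g_0,\qquad u=\sqrt L\,y-\sqrt{1-L}\,\xi,\qquad \gamma=\frac{L-\sigma^2}{\rho\sqrt L},\qquad \tau^2=\frac{\gamma\sigma^2}{\rho\sqrt L}.$$

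The irrepresentable constant is $(1-L)/\rho^2<1$. Under $P_0$ the features depend on $y$ only through $g_0$. Every classifier therefore has error at least $\Phi(-\sqrt{1/L-1})$ under $P_0$.

## 3 Methodology

### 3.1 Lasso-LDA and its tuning

Suppose we have $n$ independent observations. Let $X$ be the column-centered feature matrix, and let $Y$ be the centered label vector, scaled so that $\|Y\|^2=n$. Up to rescaling, Lasso-LDA is

$$\hat\beta^\lambda=\arg\min_\theta\ \frac1{2n}\|Y-X\theta\|^2+\lambda\|\theta\|_1 . \tag{4}$$

Put $\lambda_0=\sqrt{2\log p/n}$. For selection we use $\lambda=\lambda_0/(1-\kappa)$.

For classification we use the square-root form of Belloni, Chernozhukov & Wang (2011),

$$\hat\beta\in\arg\min_\theta J(\theta),\qquad J(\theta)=n^{-1/2}\|Y-X\theta\|+\lambda_0\|\theta\|_1, \tag{5}$$

and classify by the sign of $(\mathrm x-\bar{\mathrm x})^T\hat\beta$, where $\bar{\mathrm x}$ is the sample mean. When its residual is nonzero, $\hat\beta$ solves (4) with $\lambda=\lambda_0\|Y-X\hat\beta\|/\sqrt n$. Otherwise it is an interpolant of least $\ell_1$ norm. This rule uses no model parameter.

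### 3.2 The computational hypothesis and the reduction

In the negative-spike problem one observes $m$ independent vectors in $\mathbb R^N$, with $N=s^2$. Under the null they are $N(0,I)$. Under the alternative they are $N\{0,I-(1-\nu)v_Sv_S^T\}$, for one uniformly random set $S$ of size $s$. The advantage of a test is its power minus its size.

**Hypothesis (NS).** *Fix $\delta\in(0,1)$. If $m\le s^{2-\delta}$ and $1/s\le\nu\le1$, the advantage of every randomized polynomial-time test tends to zero as $s\to\infty$.*

Brennan & Bresler (2020) derived the hardness of negative-spike detection for weak spikes from a variant of the planted clique conjecture. For strong spikes with random signs, hardness has been conjectured and supported by low-degree calculations (Bandeira, Kunisky & Wein 2020; Ding et al. 2021; Kelner et al. 2024; Buhai et al. 2024). Our spike is nonnegative, which makes (NS) formally stronger than its signed version. Proposition 3 below shows that it has the same low-degree support.

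We describe reductions in real arithmetic and take all parameter sequences to be efficiently computable. Algorithms read polynomially many digits of their input. All covariance matrices that we sample from have eigenvalues at least inverse polynomial, so finite precision costs only $o(1)$ in total variation; compare Ma & Wu (2015).

The reduction turns $n$ vectors from the negative-spike problem into $n$ labeled observations.

1. Choose a uniformly random injection of $\{1,\dots,N\}$ into $\{1,\dots,p\}$, and call its image $B$.
2. Place the coordinates of each input vector in $B$, and fill the other coordinates with independent standard normals. Call the results $z_1,\dots,z_n$.
3. Draw independent pairs $(y_k,\xi_k)$, form $g_k$ and $u_k$, and output $y_k$ together with
$$\mathrm x_k=\omega z_k+(g_k1_p+\gamma u_k1_B)/\sqrt{\varphi s}.$$

Under the alternative, let $A$ be the image of $S$. Model (3) shifts only the features in $A$. The reduction does not know $A$, so it shifts all of $B$. The surplus shifts are undetectable as long as they stay below the maximum of $p$ standard normals, and this is the source of the exact constant.

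**Proposition 2.** *Fix $\varepsilon\in(0,1)$. Suppose $s\to\infty$, $n\ge s$, $p\ge s^{33/\varepsilon^3}$ and*

$$n\gamma^2\le(1-\varepsilon)\,2\varphi s\log p. \tag{6}$$

*Under the null, the output is within $o(1)$ in total variation of a sample from $P_0$. Under the alternative, the pair consisting of $A$ and the output is within $o(1)$ of a uniformly random $A$ together with a sample from $P_A$.*

**Proposition 3.** *Suppose $D(n+D)=o(s^2)$. Let $F$ be a polynomial of degree at most $D$ in the input of the reduction, or in its output. Then*

$$|E_{\rm alt}F-E_{\rm null}F|\le o(1)\,(\operatorname{Var}_{\rm null}F)^{1/2},$$

*uniformly in $F$.*

## 4 Statistical Theory

### 4.1 Notation and definitions

We consider LDA models with $|A|=s$ and $\max_jC_{jj}\le1$. Let $\mathcal S(\kappa,\varphi,b)$ be the class of those satisfying (1). Let $\mathcal C(\varphi,\rho)$ be the class of those with $\|C_{AA}^{-1}\|_\infty\le\varphi$ and $\mu^T\beta=\rho^2$. The second class places no restriction on $\kappa$.

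In either class $\lambda_{\min}(C_{AA})\ge1/\varphi$, so

$$\|\beta\|_2^2\le\varphi\,\mu^T\beta<\varphi . \tag{7}$$

In particular $b<\sqrt{\varphi/s}$. Define

$$n^*=\frac{2\varphi^2\log p}{(1-\kappa)^2b^2},\qquad \alpha=\frac{2\varphi s\log p}{n},$$

with $n^*=\infty$ when $\kappa\ge1$. For $0\le\alpha\le\rho^2$, let $L_\alpha\in[\sigma^2,1]$ solve $L-\sigma^2=\rho\sqrt{\alpha L}$, and define the error curve $R$ by

$$\sqrt{L_\alpha}=\frac{\rho\sqrt\alpha+\sqrt{\rho^2\alpha+4\sigma^2}}2,\qquad R(\alpha)=\Phi\left(-\sqrt{1/L_\alpha-1}\right). \tag{8}$$

It increases from the Bayes error at $\alpha=0$ to $1/2$ at $\alpha=\rho^2$.

Limits are taken as $s\to\infty$ with $n\ge s$. The numbers $\varphi>1$ and $\rho\in(0,1)$ are fixed, while $\kappa\ge0$ may vary with $s$. We use two conditions.

(D1) $p\ge s^K$.

(D2) $p$ is bounded by a polynomial in $s$, and $n\le s^{2-\delta}$ for some fixed $\delta\in(0,1)$.

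In the lower bounds, an algorithm may be randomized and may know the parameters of the class. A classifier may have any form, provided it can be trained and evaluated in polynomial time.

### 4.2 Main results

**Theorem 1 (Feature selection).** *For every $\varepsilon\in(0,1)$ there is a $K$ such that the following hold under (D1).*

1. *Suppose $\kappa<1$ and $n\ge(1+\varepsilon)n^*$. With probability tending to one, uniformly over $\mathcal S(\kappa,\varphi,b)$, problem (4) with $\lambda=\lambda_0/(1-\kappa)$ has a unique solution, and its support is $A$.*

2. *Assume (NS) and (D2). Let $b=\rho\sqrt{\varphi/s}$ and $n\le(1-\varepsilon)n^*$. There are models $P_A\in\mathcal S(\kappa,\varphi,b)$ such that, for uniformly random $A$, the nonempty output $\hat A$ of any polynomial-time algorithm satisfies*
$$\frac{|\hat A\cap A|^2}{|\hat A|\,|A|}\to0\quad\text{in probability.}$$

Thus the factor $(1-\kappa)^{-2}$ cannot be reduced in the worst case by SCAD, adaptive weights, thresholding or any other efficient device.

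**Theorem 2 (Classification).** *For every $\varepsilon\in(0,1)$ there is a $K$ such that the following hold under (D1), whenever $(1+\varepsilon)\alpha\le\alpha_1$ for a fixed $\alpha_1<\rho^2$.*

1. *With probability tending to one, uniformly over $\mathcal C(\varphi,\rho)$, the rule (5) has misclassification error at most $R\{(1+\varepsilon)\alpha\}$.*

2. *Assume (NS) and (D2). There are models $P_A\in\mathcal C(\varphi,\rho)$, with irrepresentable constant below one, such that for uniformly random $A$ every polynomial-time classifier has error at least $R\{(1-\varepsilon)\alpha\}$ with probability tending to one.*

As $\alpha\to0$, formula (8) gives

$$R(\alpha)-R(0)\sim\frac{\Phi'(\rho/\sigma)}{2\sigma^2}\sqrt{\frac{2\varphi s\log p}{n}} .$$

The slow rate is therefore optimal for efficient classifiers, with this constant.

The next result needs no average-case hypothesis and covers all polynomial sample sizes. Call a model *separated* if

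$$(\theta-\beta)^TC(\theta-\beta)\ge\frac{\mu^T\beta}{4s}$$

whenever $\theta$ is supported on a set of at most $s$ features other than $A$.

**Theorem 3 (The boundary $\kappa=1$).** *Let $n$ and $p\ge27s^3$ be polynomially bounded in $s$, and suppose $n(1-\kappa)_+\to0$. Suppose a polynomial-time algorithm recovers $A$ with probability at least $2/3$, for all large $s$, in every separated model of $\mathcal S(\kappa,1,\rho/\sqrt s)$. Then NP $=$ RP.*

For $\kappa=1$ and $n\ge s^4$, these models meet conditions (C1) and (C2) of Mai et al. (2012). Hence the local SCAD solution supplied by their theory cannot in general be found in polynomial time, unless NP $=$ RP.

Finally, we confirm that these obstacles are computational.

**Proposition 4.** *There is an absolute constant $c$ such that, for $p\ge2s$, an exhaustive search recovers $A$ with probability tending to one*

1. *in every model (3), if $n\ge c\rho^{-2}s\log p$;*
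2. *in every separated model with $\mu^T\beta\ge\rho^2$, if $n\ge c\rho^{-2}s^2\log p$.*

For the models in Theorem 1, the efficient threshold $n^*$ exceeds the first bound by a factor of order $\varphi/(1-\kappa)^2$.

## 5 Numerical Results

Table 1 evaluates (8) for a Bayes error of 10%. The entries are limiting values, not simulation results. The curve leaves 50% at $n/(\varphi s\log p)=2/\rho^2\approx3.2$.

| $n/(\varphi s\log p)$ | 5 | 10 | 20 | 100 | 1000 |
|---|---|---|---|---|---|
| Error (%) | 32.8 | 24.0 | 19.1 | 13.6 | 11.1 |

Table 1: The optimal worst-case error of polynomial-time classifiers.

## 6 Discussion

Under (NS), Lasso-LDA is worst-case optimal among efficient methods for both selection and classification. A guarantee that improves on it must use more about the covariance than (1) and bounds on sparse eigenvalues of the kind in Proposition 1.

The reduction takes time polynomial in $n$ and $p$. The lower bounds therefore extend to $p=\exp(s^a)$ if (NS) holds against tests running in time $\exp\{O(s^a)\}$, as Proposition 3 suggests for $a<\delta$. Propositions 1 and 2 also hold, by the same proofs, for a Gaussian response $y\sim N(0,1)$. Part 2 of Theorem 1 therefore applies to Gaussian linear regression as well.

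We have not derived (NS) from the planted clique conjecture. Nor have we determined the exact limits when $n\ge s^2$, or when $\log s$ is a fixed fraction of $\log p$.

## Appendix: proofs

Condition on the labels, and express centered vectors in an orthonormal basis of the complement of the constants. Then

$$X=rY\mu^T+E,\qquad r=\sqrt{1-\bar y^2}=1-O_P(1/n), \tag{9}$$

where $E$ has $n-1$ independent $N(0,\Sigma)$ rows. Moreover $\bar{\mathrm x}=\bar\mu+\bar y\mu+\bar e$, where $\bar e\sim N(0,\Sigma/n)$ is independent of $E$. All $O_P$ terms below are uniform over the class under consideration.

*Proof of Proposition 1.* Given $y$, the vector $\mathrm x$ is Gaussian, with a positive definite covariance that does not depend on $y$.

Write $v=v_A$ and $z_\perp=(I-vv^T)z$. Realize $\zeta$ as $\omega\sqrt\varphi\,v^Tz/\tau$. Then

$$\mathrm x=\omega z_\perp+\frac{f\,v}{\sqrt\varphi}+\frac{g\,1_{A^c}}{\sqrt{\varphi s}},$$

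and $z_\perp\sim N(0,I-vv^T)$ is independent of $(y,f,g)$. By (2), $y-\rho f$ is uncorrelated with $f$ and $g$, and hence with $\mathrm x$. Since $\rho f=\rho\sqrt\varphi\,v^T\mathrm x$, we obtain $\beta=\rho\sqrt\varphi\,v$ and $\mu^T\beta=\rho^2$.

Each variance is at most $\omega^2+1/(\varphi s)\le\omega^2(1+1/s)=1$. Regarding $v$ as a vector indexed by $A$, we have

$$C_{AA}^{-1}=\omega^{-2}I+(\varphi-\omega^{-2})vv^T .$$

This matrix has nonnegative entries and row sums $\varphi$. For $j\notin A$, we get $C_{AA}^{-1}C_{Aj}=\operatorname{Cov}(f,g)v/\sqrt s$, whose $\ell_1$ norm is $|\operatorname{Cov}(f,g)|$.

Let $h$ have at most $ts$ nonzero entries. Put $h_\perp=h-(h^Tv)v$ and $a=h^T1_{A^c}/\sqrt s$, so that $a^2\le t\|h_\perp\|^2$. Then

$$V:=h^TCh=\omega^2\|h_\perp\|^2+\operatorname{Var}\{(h^Tv)f+ag\}/\varphi\le(2+t)\|h\|^2 .$$

In the other direction, $\|h_\perp\|^2\le2V$ and $|h^Tv|\le\sqrt{\varphi V}+|a|$. Together these give $\|h\|^2\le(2+2\varphi+4t)V$. □

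The following lemma is a simple form of the sparse detection bound of Ingster (1997) and Donoho & Jin (2004).

**Lemma 1.** *Let $Q_k$ be the law of $q$ independent standard normals, after a uniformly random set of $k$ of them has been shifted by $t$. If $q-k\ge p/2$ and $t^2\le2(1-e)\log p$ for some $e\in(0,1)$, then $\mathrm{TV}(Q_k,Q_0)\le4kp^{-e^3/2}$.*

*Proof.* Add the shifts one at a time. By the triangle inequality and convexity, it suffices to treat one shift among $q'\ge p/2$ coordinates.

The likelihood ratio is then the mean $\bar\ell$ of $q'$ independent copies of $\ell=\exp(tW-t^2/2)$, where $W\sim N(0,1)$. We have $E\ell=1$ and

$$E|\ell-1|^{1+e}\le2E\ell^{1+e}=2\exp\{e(1+e)t^2/2\}\le2p^{e-e^3}.$$

The inequality of von Bahr & Esseen (1965) states that $E|\sum U_i|^a\le2\sum E|U_i|^a$ for independent centered $U_i$ and $1\le a\le2$. It yields $E|\bar\ell-1|^{1+e}\le8p^{-e^3}$. Hence $\frac12E|\bar\ell-1|\le4p^{-e^3/2}$. □

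*Proof of Proposition 2.* Under the null set $A=\emptyset$. Under the alternative $A$ is uniform.

Given $A$, the set $B\setminus A$ is a uniform subset of $A^c$ of size $N-|A|$. It is independent of the matrix with rows $z_k$. The columns of that matrix outside $A$ are independent standard normal vectors, independent of the columns in $A$.

Condition on $A$, on the columns in $A$, and on all $(y_k,\xi_k)$. Subtract the term in $g$ and divide by $\omega$. The output and the target then differ only in the coordinates of the columns outside $A$ along the vector $U=(u_1,\dots,u_n)$. These coordinates have laws $Q_{N-|A|}$ and $Q_0$, with

$$t^2=\gamma^2\|U\|^2/(\omega^2\varphi s).$$

Since $\|U\|^2/n\to1$ in probability, (6) gives $t^2\le2(1-\varepsilon/2)\log p$ with probability tending to one. On that event, Lemma 1 bounds the distance by $4s^2p^{-\varepsilon^3/16}\to0$. □

*Proof of Proposition 3.* Let $M=|S\cap S'|$ for independent uniform $s$-subsets of $\{1,\dots,N\}$. Project the input likelihood ratio onto polynomials of degree at most $D$. By Bandeira et al. (2020), the squared norm of this projection under the null is

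$$\sum_{d\le D/2}\binom{n/2+d-1}{d}(1-\nu)^{2d}\,E(M/s)^{2d}.$$

The $k$th factorial moment of $M$ is at most $(s^2/N)^k=1$, so $EM^{2d}\le(2d)^{2d}$. The term of index $d\ge1$ is therefore at most $\{3D(n+D)/s^2\}^d$. The sum is $1+o(1)$, and the Cauchy–Schwarz inequality proves the claim for the input.

Given its auxiliary randomness, the reduction is affine in the input. Averaging a polynomial of the output over that randomness gives a polynomial of the input. It has no larger degree, the same two means, and no larger null variance. □

*Proof of Theorem 1.* Part (1). We use the primal–dual witness method of Wainwright (2009b). The assumptions and (7) give

$$\lambda\le\frac b{\varphi\sqrt{1+\varepsilon}},\qquad n\ge2\varphi s\log p .$$

For $j\notin A$, put $r_j=C_{AA}^{-1}C_{Aj}$ and $w_j=x_j-r_j^T\mathrm x_A$. Since $\mu=C\beta$ and $\beta_{A^c}=0$, we have $\mu_j=r_j^T\mu_A$. Thus $w_j$ has the same mean in both classes. It is also uncorrelated with $\mathrm x_A$. It is therefore Gaussian, independent of $(\mathrm x_A,y)$, and of variance at most one.

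Solve (4) using only the features in $A$, and let $\hat e$ be the residual. Then $\|\hat e\|\le\sqrt n$ and $\|X_A^T\hat e/n\|_\infty\le\lambda$. If $W_j$ is the data vector of $w_j$, then

$$|X_j^T\hat e|/n\le\kappa\lambda+|W_j^T\hat e|/n .$$

Conditionally on $(X_A,Y)$, the variable $W_j^T\hat e/n$ is centered normal with variance at most $1/n$. Except with probability $2p\Phi(-\sqrt{2\log p})\to0$, all these variables are smaller in absolute value than $\lambda_0=(1-\kappa)\lambda$. Strict dual feasibility follows. Since $X_A$ has full column rank, the restricted solution is the unique solution of (4).

It remains to show that none of its entries vanishes. For the rest of this part, all vectors and matrices are restricted to $A$. Let $t=\operatorname{sign}\beta$ and

$$\hat\theta=(X^TX/n)^{-1}(X^TY/n-\lambda t).$$

If $\|\hat\theta-\beta\|_\infty<b$, then $\hat\theta$ has sign vector $t$ and is the restricted solution. Note that $\|C^{-1/2}\lambda t\|\le\lambda\sqrt{s\varphi}\le1$, by (7).

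Let $\chi^2$ be an independent chi-squared variable with $n-1$ degrees of freedom. Put $Y'=\chi Y/\sqrt n$ and $X'=Y'\mu^T+E$. The law of $E$ is rotation invariant. Hence the Gram matrix of $(X',Y')$ is distributed as that of $n-1$ observations from a Gaussian linear model with design covariance $C$, coefficient $\beta$ and noise variance $\sigma^2$.

By (9), $\|Y-Y'\|$ and $\|(X-X')C^{-1/2}\|_{\rm op}$ are $O_P(1)$. Since $s=o(n)$, the singular values of $X'C^{-1/2}/\sqrt n$ tend to one. Define $\hat\theta'$ from $(X',Y')$ in the same way as $\hat\theta$. It follows that $\|C^{1/2}(\hat\theta-\hat\theta')\|=O_P(n^{-1/2})$, and so

$$\|\hat\theta-\hat\theta'\|_\infty=O_P(\sqrt{\varphi/n}).$$

Write $\hat C=X'^TX'/n$. For fixed $a\ne0$, the ratio $n\,a^TC^{-1}a/a^T\hat C^{-1}a$ is $\chi^2_{n-s}$. A union bound shows that, for any $3s$ fixed vectors and with probability tending to one,

$$\Big|a^T\hat C^{-1}a-\frac n{n-s}a^TC^{-1}a\Big|\le c_1\sqrt{\frac{\log s}n}\;a^TC^{-1}a .$$

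Here and below the $c_i$ are absolute constants. Normalize each coordinate vector and $t$ in the $C^{-1}$ norm. Apply the bound to the coordinate vectors, and to their sums and differences with $t$. Polarization gives

$$\|\lambda\hat C^{-1}t\|_\infty\le\frac n{n-s}\lambda\varphi+c_2\sqrt{\varphi\log s/n}.$$

In the Gaussian linear model, each least squares error is conditionally normal with variance $\sigma^2(\hat C^{-1})_{jj}/n\le2\varphi/n$. Combining these bounds, with probability tending to one,

$$\|\hat\theta-\beta\|_\infty\le\frac{1+o(1)}{\sqrt{1+\varepsilon}}\,b+c_3\sqrt{\frac{\varphi\log s}n}\le\left\{\frac{1+o(1)}{\sqrt{1+\varepsilon}}+\frac{c_3}{\sqrt K}\right\}b .$$

This is less than $b$ when $K$ is large.

Part (2). Use Example 1 with $\eta=\max(1-\kappa,s^{-1/2})$. By Proposition 1, $P_A\in\mathcal S(\kappa,\varphi,b)$.

If $\eta=1-\kappa$, then (6) is exactly the condition $n\le(1-\varepsilon)n^*$. Otherwise $n\gamma^2\le s^{1-\delta}$, and (6) again holds. For large $s$ we also have $1/s\le\nu\le\sigma^2$.

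Take $n+s\le s^{2-\delta/2}$ vectors from the negative-spike problem, and pad them all using the same injection. Apply the reduction to the first $n$, and compute $\hat A$. From the remaining vectors compute

$$T=\frac1s\sum_{k=n+1}^{n+s}(v_{\hat A}^Tz_k)^2 .$$

Under the null, $T\sim\chi^2_s/s$. Under the alternative, given $(A,\hat A)$, the statistic $T$ is distributed as

$$\{1-(1-\nu)(v_{\hat A}^Tv_A)^2\}\,\chi_s^2/s,\qquad\text{where }1-\nu\ge\rho^2 .$$

Fix $a>0$, and reject when $T<1-a\rho^2/2$. The size of this test tends to zero. By Proposition 2, its power is at least $\Pr\{(v_{\hat A}^Tv_A)^2\ge a\}-o(1)$, where the probability refers to uniform $A$ and data from $P_A$. Under (NS) this probability tends to zero. □

*Proof of Theorem 2.* By (8), $R$ has a continuous positive derivative with respect to $\sqrt\alpha$ on $[0,\alpha_1]$. Hence, for fixed $0<c<c'\le1+\varepsilon$,

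$$R(c'\alpha)-R(c\alpha)\asymp\sqrt\alpha\gg n^{-1/2}. \tag{10}$$

Part (1). Gaussian comparison bounds for $\ell_1$ methods with arbitrary covariance appear in Zhou et al. (2024). The argument below also compares each point with its contraction toward $\beta$, which gives the exact constant. Define

$$\mathcal L(\theta)=(1-\mu^T\theta)^2+\theta^T\Sigma\theta=\sigma^2+(\theta-\beta)^TC(\theta-\beta).$$

Put $a=\rho\sqrt\alpha$. By (7), $\lambda_0\|\beta\|_1\le a$. Let $1+e=\sqrt{1+\varepsilon/2}$ and $\bar L=L_{(1+\varepsilon/2)\alpha}$, and set

$$\mathcal K=\{\theta:\mathcal L(\theta)\le2\},\qquad \mathcal D=\{\theta:\bar L\le\mathcal L(\theta)\le2\}.$$

On $\mathcal D$ we have $(\mathcal L-\sigma^2)/\sqrt{\mathcal L}\ge(1+e)a$.

We use the Gaussian min-max theorem of Thrampoulidis, Oymak & Hassibi (2015). Let $H,h_1,h_2$ have independent standard normal entries. For continuous $\psi$ on a product of compact sets, put

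$$V=\min_w\max_q\{q^THw+\psi(w,q)\},\qquad V'=\min_w\max_q\{\|w\|h_1^Tq+\|q\|h_2^Tw+\psi(w,q)\}.$$

Then $\Pr(V<c)\le2\Pr(V'\le c)$. If the sets are convex and $\psi$ is convex–concave, then also $\Pr(V>c)\le2\Pr(V'\ge c)$.

Apply this conditionally on the labels, using (9) and writing the norm in $J$ as a maximum over $\|q\|\le1$. The auxiliary objective is

$$\Big[n^{-1/2}\big\|(1-r\mu^T\theta)Y+(\theta^T\Sigma\theta)^{1/2}h_1\big\|-d^T\theta\Big]_++\lambda_0\|\theta\|_1,\qquad d\sim N(0,\Sigma/n).$$

The Gram matrix of $(Y,h_1)/\sqrt n$ is $I+O_P(n^{-1/2})$. Uniformly on $\mathcal K$, the auxiliary objective is therefore within $O_P(n^{-1/2})$ of $F=\max(F_1,F_2)$, where

$$F_1=\sqrt{\mathcal L}+\Pi,\qquad \Pi(\theta)=\lambda_0\|\theta\|_1-d^T\theta,\qquad F_2=\lambda_0\|\theta\|_1 .$$

With probability tending to one, $\|d\|_\infty\le\lambda_0$ and $|d^T\beta|\le ea/4$. On this event $\Pi$ is convex and nonnegative.

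For $\theta\in\mathcal D$, put $t=e/2$ and $\theta_t=(1-t)\theta+t\beta\in\mathcal K$. Concavity of the square root gives

$$\sqrt{\mathcal L(\theta_t)}\le\sqrt{\mathcal L(\theta)}-t(1-t/2)(1+e)a\le\sqrt{\mathcal L(\theta)}-t(1+e/2)a .$$

Also $\Pi(\theta_t)\le\Pi(\theta)+t(1+e/4)a$. Thus $F_1(\theta_t)\le F(\theta)-tea/4$. Next, $F(\theta)\ge\sqrt{\mathcal L(\theta)}\ge(1+e)a$, so

$$F_2(\theta_t)\le(1-t)F(\theta)+ta\le F(\theta)-tea .$$

We conclude that $\min_{\mathcal D}F\ge\min_{\mathcal K}F+e^2a/8$ with probability tending to one.

Both minima are $\sqrt{2/n}$-Lipschitz functions of the standard normal vector that defines $d$. Each is therefore within $O_P(n^{-1/2})$ of its mean. The min-max theorem gives

$$\min_{\mathcal D}J\ge E\min_{\mathcal D}F-O_P(n^{-1/2}),\qquad \min_{\mathcal K}J\le E\min_{\mathcal K}F+O_P(n^{-1/2}).$$

Since $a\gg n^{-1/2}$, we have $\min_{\mathcal D}J>\min_{\mathcal K}J$ with probability tending to one.

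On that event, every global minimizer satisfies $\mathcal L(\hat\beta)<\bar L$. Otherwise the segment joining $\hat\beta$ to a minimizer over $\mathcal K$ would meet $\mathcal D$ at a point where $J\le\min_{\mathcal K}J$.

It follows that $\mu^T\hat\beta\ge1-\sqrt{\bar L}$, which is bounded away from zero. Minimizing $\mathcal L(c\hat\beta)$ over the scalar $c$ shows that

$$(\mu^T\hat\beta)^2/\hat\beta^T\Sigma\hat\beta\ge1/\bar L-1 .$$

Since $\bar e$ is independent of $\hat\beta$, the intercept error $(\bar{\mathrm x}-\bar\mu)^T\hat\beta$ is $O_P(n^{-1/2})$. The misclassification error is therefore at most $R\{(1+\varepsilon/2)\alpha\}+O_P(n^{-1/2})$. Now apply (10).

Part (2). Use Example 2 with $L=L_{(1-\varepsilon/2)\alpha}$, so that $\gamma^2=(1-\varepsilon/2)\alpha$. By Proposition 1, $P_A\in\mathcal C(\varphi,\rho)$. Condition (D2) gives $\alpha\ge1/s$, so $\nu\ge1/s$ for large $s$.

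Generate $n'=\lceil(1+\varepsilon/4)n\rceil$ observations by the reduction. For large $s$, (6) holds with $n'$ in place of $n$ and $\varepsilon/4$ in place of $\varepsilon$. Train the classifier on the first $n$ observations. Reject the null if its error frequency on the others is below the midpoint of $R\{(1-\varepsilon)\alpha\}$ and $R\{(1-\varepsilon/2)\alpha\}$.

Under $P_0$ or $P_A$, that frequency differs from the true error by $O_P(n^{-1/2})$. Under $P_0$, every classifier has error at least $R\{(1-\varepsilon/2)\alpha\}$. By (10) and Proposition 2, the size of the test tends to zero. Its power is at least the probability, for uniform $A$ and data from $P_A$, that the error is below $R\{(1-\varepsilon)\alpha\}$, minus $o(1)$. Under (NS) this probability tends to zero. □

*Proof of Theorem 3.* Following Natarajan (1995), we start from exact cover by triples. An instance consists of distinct triples $T_1,\dots,T_q$ in a set of $3s$ points. There is a reduction from satisfiability that preserves the number of solutions (Hunt et al. 1998). By Valiant & Vazirani (1986), it therefore suffices to find the cover, with probability bounded away from zero, whenever it is unique.

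Let $M$ have rows $1_{T_j}/\sqrt3$. Append $p-q$ orthonormal rows supported on new coordinates. Put $\eta=\max(1-\kappa,n^{-2})$, so that $n\eta\to0$, and set

$$C=(1-\eta)MM^T+\eta I .$$

Suppose $A$ is the unique cover. Put $b=\rho/\sqrt s$, $\beta=b1_A$, $\mu=C\beta$ and $\Sigma=C-\mu\mu^T$. Then $C$ has unit diagonal, $C_{AA}=I$ and $\mu^TC^{-1}\mu=\rho^2<1$, so this is an LDA model. For a triple $j\notin A$,

$$\|C_{jA}\|_1=(1-\eta)\sum_{i\in A}|T_i\cap T_j|/3=1-\eta\le\kappa .$$

Any other set of at most $s$ features leaves some point uncovered. For $\theta$ supported on such a set, $(\theta-\beta)^TC(\theta-\beta)\ge(1-\eta)b^2/3$. For large $s$, the model is thus a separated member of the class.

The mean $\mu$ depends on the unknown cover, but $\mu^0=\mu-\eta\beta$ does not. Indeed, $\mu^0$ equals $(1-\eta)b$ at every triple and zero elsewhere. Since $C\succeq\eta I$,

$$\|C^{-1/2}(\mu-\mu^0)\|^2\le\eta\rho^2 .$$

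Compare our model with the one having mean parameter $\mu^0$ and covariance $C-\mu^0\mu^{0T}$. After whitening by $C$, their class means differ by $O(\sqrt\eta)$. Their covariances differ by $O(\sqrt\eta)$ in Frobenius norm, and both have eigenvalues bounded away from zero. The Kullback–Leibler divergence between the two samples is therefore $O(n\eta)\to0$.

Sample from the second model, which is computable from the instance. Run the algorithm, and check whether its output is an exact cover. If the covariance is not positive definite, report failure. When the cover is unique, this procedure finds it with probability at least $2/3-o(1)$. □

*Proof of Proposition 4.* We convert the data into a Gaussian linear model, using the rotation that underlies the analogy of Fisher (1938).

Draw $Y'\sim N(0,I_m)$ with $m=\lfloor n/2\rfloor$. With probability tending to one, $\|Y'\|\le\|rY\|$. In that case choose a matrix $Q$ with orthonormal rows, depending only on the labels and $Y'$, such that $Q(rY)=Y'$. By (9), $QX=Y'\mu^T+QE$, and $QE$ has conditionally independent $N(0,\Sigma)$ rows. Thus $(QX,Y')$ is within $o(1)$ in total variation of $m$ observations from the Gaussian linear model with parameters $(C,\beta,\sigma^2)$.

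For that model, Gao & Aragam (2025, Lemma 3.1), building on Wainwright (2009a), give the following guarantee. Suppose that

$$(\theta-\beta)^TC(\theta-\beta)\ge\Delta\sigma^2|A\setminus S|$$

for every $S$ of size $s$ and every $\theta$ supported on $S$. Then best subset regression recovers $A$ with probability at least $1-1/p$, once $m\ge c'\max(s,1/\Delta)\log p$ for an absolute constant $c'$.

In model (3), Proposition 1 with $t=2$ permits $\Delta=\rho^2/(12s)$. In a separated model we may take $\Delta=\rho^2/(4s^2)$. □
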